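# The Regret Exponent of Additive Contextual Continuum-armed Bandits Is Set by a Maximum Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual continuum-armed bandits, concavity of the payoff removes the arm dimension $d_y$ from the exponent of the regret. Additive structure is the usual way to remove the context dimension $d_x$. We ask what the two achieve together. Suppose the payoff is smooth and strongly concave in the arm, $\alpha$-Hölder in the context, and a sum of unknown terms that depend on known sets of coordinates. Join two coordinates when they share a term, and give capacity $1/\alpha$ to each context coordinate and $1/2$ to each arm coordinate. Let $D$ be the largest flow that the contexts can send into a single term. We prove that the minimax regret is $T^{\frac{D+1}{D+2}}$ up to logarithmic factors, and up to constants when $\alpha=1$ and $D>1$. A stochastic approximation algorithm attains this rate with polynomial dependence on the dimensions. For $f(x,y)=\sum_j f_j(x_j,y)$ and $\alpha=1$, the formula gives $D=\min\{d_x,1+d_y/2\}$. The arm dimension thus returns to the exponent, and additivity does not improve the rate once $d_y\ge 2d_x-2$.

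## 1 Introduction

In a contextual continuum-armed bandit, a decision maker repeatedly sees a context $x$, selects a vector $y$, and collects a noisy payoff with unknown mean $f(x,y)$. Personalized pricing is a typical example: $x$ describes a customer and $y$ lists the prices offered to her. Both vectors can be long, so there are two curses of dimensionality.

Li, Chen and Hong (2019) remove one of them. If $f$ is smooth and strongly concave in $y$ and $\alpha$-Hölder in $x$, they obtain regret of order $T^{\frac{d_x+\alpha}{d_x+2\alpha}}$ whatever the value of $d_y$. They close by asking how nonparametric methods might reduce the dependence on $d_x$.

The classical remedy in regression is additivity (Stone, 1985): a sum of univariate functions can be estimated at the univariate rate. One would therefore expect a concave payoff $\sum_jf_j(x_j,y)$ with Lipschitz terms to allow regret $T^{2/3}$, as a single term does. This turns out to be false. Each context coordinate moves the optimal arm, and so forces the decision maker to learn all the other terms at new arms. In this paper, we determine the cost of this effect for every pattern of interactions among the coordinates.

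**Prior Work.** For Lipschitz payoffs, the optimal regret is $\tilde\Theta(T^{\frac{d_x+d_y+1}{d_x+d_y+2}})$ (Slivkins, 2014). Akhavan et al. (2024) show that the rate of Li, Chen and Hong (2019) is minimax optimal up to logarithms. They also extend it to adversarial contexts, boundary optima and payoffs that are merely concave. These two papers are the closest to ours, and they correspond to the case of one term. Li, Chen and Hong (2023) reduce $d_x$ when only a few context coordinates matter.

Additive bandit models have been studied with finitely many arms (Wang, Zhang and Zhang, 2025) and without contexts (Cai and Pu, 2022). Cortes, Mansour and Mohri (2026) consider graph-structured objectives with feedback on each component, whereas we observe only the total. A general tool that applies to our problem is the reduction to online regression (Foster et al., 2021), combined with the exploration bound of Lattimore (2020). It charges for the metric entropy of the whole payoff class, and hence for every arm coordinate of every term.

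Our proofs use several known ideas. The gradient estimate is a one-point version (Flaxman, Kalai and McMahan, 2005) of that of Kiefer and Wolfowitz (1952). Summing corrections over nested bins is algorithmic chaining (Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017). Lemma 1 uses standard uncrossing, as in Svitkina and Tardos (2004). Lemma 4 is a variant of the regularized distance (Stein, 1970), and the lower bound ends with Assouad's method (Tsybakov, 2009). Our formula has a linear analogue in Gaussian graphical models, where ranks of covariance submatrices equal minimum vertex cuts (Sullivant, Talaska and Draisma, 2010).

**Main results and contributions.** We associate a maximum flow $D$ with each additive structure and prove two results.

1. An algorithm attains regret $\tilde O(T^{\frac{D+1}{D+2}})$ for arbitrary contexts and payoffs with a finite second moment (Theorem 1). Its regret and running time are polynomial in the dimensions and the number of terms.
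2. No algorithm has a smaller exponent, even for uniform contexts and Gaussian noise (Theorem 2).

The bounds available from earlier work have, in place of $D$, either the total capacity $d_x/\alpha$ of the contexts or the largest total capacity of a term. These correspond to two particular cuts. Section 6 gives a model in which both are arbitrarily large while $D=3/2$. To our knowledge, the lower bound is new already for $\sum_jf_j(x_j,y)$.

## 2 Problem Formulation

Let $\mathcal X=[0,1]^{d_x}$, $\mathcal Y=[0,1]^{d_y}$ and $d=d_x+d_y$. In epoch $t=1,\dots,T$, a context $X_t\in\mathcal X$ arrives and the decision maker picks $y_t\in\mathcal Y$, possibly at random. She then observes $Z_t$, whose conditional mean given everything so far is $f(X_t,y_t)$. The context may depend on the past in any way.

**Regret.** With $y^*(x)=\arg\max_{y\in\mathcal Y}f(x,y)$, the regret is
$$R(T)=\sum_{t=1}^T\mathbb E\big[f(X_t,y^*(X_t))-f(X_t,y_t)\big].$$

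**Additive structure.** Index the coordinates of $z=(x,y)$ by $V=V_x\cup V_y$. We are given a family $\mathcal E$ of $m$ subsets of $V$, called *scopes*, and
$$f(z)=\sum_{e\in\mathcal E}f_e(z_e),$$
where $z_e=(z_v)_{v\in e}$ and the terms $f_e$ are unknown. To exclude trivial cases, we require that every scope meets $V_y$, that the scopes cover $V_y$, and that some scope meets $V_x$.

**Flow dimension.** Two coordinates are *adjacent* if some scope contains both. Define capacities
$$\gamma_v=1/\alpha\quad(v\in V_x),\qquad \gamma_v=1/2\quad(v\in V_y),\qquad \gamma(S)=\sum_{v\in S}\gamma_v,$$
where $\alpha$ is the Hölder exponent below. A *cut for $e$* is a set $S\subseteq V$ that meets every path from $V_x$ to $e$, including paths with one vertex. The *flow dimension* is
$$D=\max_{e\in\mathcal E}\ \min\{\gamma(S): S\text{ is a cut for }e\}. \tag{1}$$
By the max-flow min-cut theorem for vertex capacities (Ford and Fulkerson, 1962), the minimum equals the value of a maximum flow from $V_x$ to $e$. Note that $D\ge1/\alpha\ge1$.

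The capacities have a simple meaning. Losing at most $\varepsilon$ per epoch requires resolving coordinate $v$ to within $\varepsilon^{\gamma_v}$, so that coordinate carries about $\gamma_v\log_2(1/\varepsilon)$ relevant bits.

### 2.1 Assumptions

We use the assumptions of Li, Chen and Hong (2019), with regularity required of each term. Norms are Euclidean or operator norms unless marked otherwise.

**Assumption 1 (Smoothness).** Each $f_e$ is twice continuously differentiable in $y$, with $\|\nabla_y^2f_e\|\le L$. Also $\|\nabla_y^2f\|\le L$.

**Assumption 2 (Strong concavity).** $\nabla_y^2f\preceq-\mu I$ for some $\mu>0$.

Only the sum has to be concave. We write $\kappa=L/\mu$.

**Assumption 3 (Interior optimum).** For every $x$, the point $y^*(x)$ lies in the interior of $\mathcal Y$.

**Assumption 4 (Hölder continuity).** For some $\alpha\in(0,1]$, every term satisfies $|f_e(x,y)-f_e(x',y)|\le H\|x-x'\|^\alpha$.

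**Assumption 5 (Second moment).** The conditional second moment of $Z_t$ is at most $\sigma^2$.

The decision maker knows $\mathcal E$, $T$, $\alpha$, $\mu$ and $L$.

## 3 Our Algorithm

The algorithm merges the terms into blocks, bins a few coordinates of each block, and runs stochastic approximation on vectors stored in the bins.

**Merging the terms.** For $\mathcal F\subseteq\mathcal E$, let $\partial\mathcal F$ consist of the coordinates that occur in a scope of $\mathcal F$ and either belong to $V_x$ or also occur in a scope outside $\mathcal F$.

**Lemma 1.** *One can find in polynomial time a partition of $\mathcal E$ into blocks $\mathcal F_b$ such that $\gamma(\partial\mathcal F_b)\le D$ for all $b$.*

Put $U_b=\partial\mathcal F_b$. An arm coordinate is *shared* if it occurs in at least two blocks, and *private* otherwise. Write $y=(s,p)$ accordingly, and use subscripts $s$ and $p$ for the two parts of any vector in $\mathbb R^{d_y}$. Then
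$$f(x,s,p)=\sum_bF_b(u_b,p_b), \tag{2}$$
where $F_b$ is the sum of the terms in block $b$, $u_b=(x,s)_{U_b}$, and $p_b$ lists the private coordinates of the block.

**Binning the contexts and the shared arms.** Let
$$n=\Big\lfloor\frac{\log_2T}{2D+4}\Big\rfloor,\qquad\delta=2^{-n}.$$
For each block $b$ and level $l=0,\dots,n$, partition $[0,1]^{U_b}$ by cutting coordinate $v$ into $2^{\lfloor2l\gamma_v\rfloor}$ equal intervals. These partitions are nested, and level $l$ has at most $4^{lD}$ bins. Private coordinates are never binned.

Every bin $B$ stores a vector $\theta_{b,l,B}\in\mathbb R^{d_y}$, initially zero. A bin of block $b$ is *active* at $(x,s)$ if it contains $u_b$. The output $w(x,s)$ is the sum of the vectors in all active bins, over all blocks and levels.

**Stochastic approximation.** Define the gradient step, the best private decision, and the target by
$$\Gamma(x,y)=y+\frac1L\nabla_yf(x,y),\qquad\phi(x,s)=\arg\max_pf(x,s,p),\qquad w^\circ(x,s)=\Gamma\big(x,(s,\phi(x,s))\big).$$
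Let $\Pi$ clip each coordinate to $[0,1]$. If $w^\circ$ were known, iterating $s\mapsto\Pi w_s^\circ(x,s)$ would find the optimal shared decision, and $\Pi w_p^\circ$ would then give the optimal private one. The algorithm does the same with $w$, while training $w$ toward $w^\circ$. Its parameters are
$$c=\frac\delta2,\quad K=\lceil3\kappa\log T\rceil,\quad\lambda=1+\frac1{2\kappa},\quad\Lambda=\sum_{l=0}^n2^{(l-n)(D-1)},\quad a_l=\frac{\delta^4\,2^{(l-n)(D-1)}}{6\kappa m\Lambda}.$$

> **Algorithm 1.** Stochastic approximation with binned shared arms
>
> For $t=1,\dots,T$:
> 1. Observe $X_t$. Set $s^0=0$ and $s^{k+1}=\Pi w_s(X_t,s^k)$ for $k<K$.
> 2. Draw $k\in\{0,\dots,K\}$ with probability $\pi_k\propto\lambda^k$. Set $s_t=s^k$, $w_t=w(X_t,s_t)$, $p_t=\Pi(w_t)_p$ and $\bar y_t=(s_t,p_t)$.
> 3. Draw a uniform arm coordinate $i$ and a uniform sign $\xi$. Form $y_t$ from $\bar y_t$ by clipping coordinate $i$ to $[c,1-c]$ and then adding $\xi c$ to it. Play $y_t$ and observe $Z_t$.
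> 4. Set $Y_t=\bar y_t+\frac{d_y\xi Z_t}{Lc}\mathbf 1_i$, where $\mathbf 1_i$ is the $i$th unit vector.
> 5. For every bin active at $(X_t,s_t)$, add $a_l(Y_t-w_t)$ to its vector, where $l$ is its level.

*Remark.* Step 1 uses no observations. If only visited bins are stored, an epoch takes $O(\kappa md\log^2T)$ arithmetic operations and table lookups.

## 4 Analysis of the Regret

We begin with the error of the learned output at the points where it is used,
$$\Delta_t=\|w_t-w^\circ(X_t,s_t)\|.$$

**Proposition 1.** *Under Assumptions 1–5,*
$$\sum_{t=1}^T\mathbb E\Delta_t^2\le C(1+\sigma^2)\,m^3d^2\Lambda^2\,T\delta^2,$$
*where $C$ depends only on $\mu$, $L$ and $H$.*

Two facts drive the proof. First, by (2), the target $w^\circ$ is a sum of Hölder functions of the vectors $u_b$, so the bins can represent it. Second, $Y_t$ estimates the gradient step at the current private decision $p_t$, whereas the target uses $\phi$. Since $\Gamma$ is a contraction, the resulting bias is at most $(1-1/\kappa)\Delta_t$, which is too small to stop progress.

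**Theorem 1.** *Under Assumptions 1–5, Algorithm 1 satisfies*
$$R(T)\le C(1+\sigma^2)\,m^3d^2\Lambda^2\,T^{\frac{D+1}{D+2}},$$
*where $C$ depends only on $\mu$, $L$ and $H$. Here $\Lambda\le(1-2^{1-D})^{-1}$ if $D>1$, and $\Lambda\le1+\log_2T$ if $D=1$.*

The learned map $w$ is discontinuous, and the iteration in Step 1 need not converge. However, it can stay far from the optimum only if $w$ is inaccurate along the iterates. Playing a random iterate therefore bounds the expected regret of an epoch by a multiple of $\mathbb E\Delta_t^2$, plus the cost of the perturbation. Proposition 1 does the rest. We have not optimized the factor $m^3d^2$.

## 5 A Matching Lower Bound

The next theorem shows that $D$ cannot be replaced by a smaller number for any structure.

**Theorem 2.** *Fix $\mathcal E$, $\alpha\in(0,1]$, $0<\mu<L$, $H>0$ and $\sigma^2\ge1+L^2d_y^2$. Let the contexts be i.i.d. uniform and the noise standard Gaussian. There is $c_0>0$ such that, for all large $T$ and every algorithm, some payoff satisfying Assumptions 1–5 gives*
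$$R(T)\ge c_0\,T^{\frac{D+1}{D+2}}(\log T)^{-8d}.$$
*If $2/\alpha$ is an integer, the logarithmic factor can be deleted.*

Thus the minimax regret is $\Theta(T^{\frac{D+1}{D+2}})$ whenever $2/\alpha$ is an integer and $D>1$.

The hard payoffs are close to a quadratic. Let $\|g\|_*$ be the largest of $\sup|g|$, $\sup\|\nabla_yg\|$, $\sup\|\nabla_y^2g\|$ and the $\alpha$-Hölder constant of $g$ in $x$. With $\nu=(\mu+L)/2$, call a payoff *$\eta$-small* if
$$f(x,y)=\nu\Big(-\frac12\sum_{v\in V_y}\big(y_v-\tfrac12\big)^2+g(x,y)\Big),$$
where $g$ is a finite sum of functions, each depending on the coordinates of one scope, whose $\|\cdot\|_*$ norms total at most $\eta$. A *$\delta$-box* in $\mathbb R^e$ is a product of half-open intervals of lengths $\delta^{2\gamma_v}$, $v\in e$. In this section $\delta$ is a free parameter.

**Proposition 2.** *Let $e$ attain the maximum in (1), and fix a sufficiently small $\eta_0>0$. For every small $\delta>0$, there are an $\eta_0$-small payoff $f^0$ with optimal arm $y^0(x)$ and a set $\mathcal A\subseteq\mathcal X$ of measure at least $1/2$ such that, for uniform $X$ and every $\delta$-box $B$,*
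$$\mathbb P\big(X\in\mathcal A,\ (X,y^0(X))_e\in B\big)\le C\delta^{2D}\big(\log(1/\delta)\big)^{8dD}.$$
*The constant $C$ does not depend on $\delta$. If $2/\alpha$ is an integer, the logarithmic factor can be deleted.*

In words, optimal play visits about $\delta^{-2D}$ different boxes in the domain of $f_e$. To prove this, we design terms that copy a binary digit of one coordinate into the optimal value of an adjacent arm coordinate. Chains of such terms carry the digits of the context along a maximum flow into $e$. Theorem 2 follows by hiding an independent perturbation of $f_e$ in each box.

*Remark.* The hard payoffs differ only in $f_e$. The bound therefore holds even if all other terms are revealed.

## 6 Examples

We evaluate (1) for $\alpha=1$. The rates are exact up to constants when $D>1$, and up to $\log^2T$ when $D=1$.

| | Payoff | $D$ | Minimax regret |
|---|---|---|---|
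| (a) | $f(x,y)$ | $d_x$ | $T^{\frac{d_x+1}{d_x+2}}$ |
| (b) | $\sum_jf_j(x_j,y)$ | $\min\{d_x,1+d_y/2\}$ | $\min\{T^{\frac{d_x+1}{d_x+2}},T^{\frac{d_y+4}{d_y+6}}\}$ |
| (c) | $\sum_{j\le k}f_j(x_j,y_j)$ | $1$ | $T^{2/3}$ |
| (d) | $\sum_{j\le k}f_j(x_j,y_j)+g(y)$, $k\ge3$ | $k/2$ | $T^{\frac{k+2}{k+4}}$ |
| (e) | $\sum_{j\le k}f_j(x_j,s,p_j)$, $k\ge2$ | $3/2$ | $T^{5/7}$ |

Row (a) is the known rate. In (b), a cut for the $j$th scope contains $x_j$, together with either all other context coordinates or all arm coordinates. With $d_x\ge2$, even a single price costs $T^{5/7}$.

In (c), each product has its own feature and its own price. Row (d) adds a cross-price effect $g$. A cut for $g$ must meet each edge $x_jy_j$ and so costs $k/2$, while $\{x_j,y_j\}$ is a cut for the $j$th term. Hence a term that does not involve the context at all can create a curse of dimensionality.

In (e), there are $k$ stores with one common scalar decision $s$ and their own price vectors $p_j\in[0,1]^N$. The set $\{x_j,s\}$ is a minimum cut for the $j$th scope. The two earlier bounds have $k$ and $(N+3)/2$ in place of $D=3/2$.

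## 7 Conclusion and Future Work

We have determined the regret exponent of smooth, strongly concave contextual bandits under every additive structure. After a suitable merging of the terms, a context coordinate costs its block $1/\alpha$, a shared arm coordinate costs $1/2$, and a private arm coordinate costs nothing. The dimension-free rate for a single term is the case in which all arm coordinates are private.

Three questions remain. We do not know whether a logarithmic factor is real when $2/\alpha$ is not an integer. Our algorithm needs to know $\mathcal E$, and the cost of learning it is open. Finally, the upper bound uses smoothness and strong concavity, and we have not determined the exponent for merely concave payoffs.

## 8 Appendix

In Sections 8.2 and 8.3, $C$ depends only on $\mu,L,H$. In Sections 8.4 and 8.5, it may depend on all fixed parameters, but not on $T$ or $\delta$.

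### 8.1 Proof of Lemma 1

Fix $e$ and a minimum cut $S$ for it. Let $I$ be the set of coordinates reachable from $e\setminus S$ by paths avoiding $S$. Then $I\cap V_x=\emptyset$. Let $\mathcal F^e$ consist of $e$ and all scopes that meet $I$. Each of these scopes lies in $I\cup S$, and no coordinate of $I$ occurs outside $\mathcal F^e$. Hence $\partial\mathcal F^e\subseteq S$. The families $\mathcal F^e$ therefore cover $\mathcal E$ and satisfy $\gamma(\partial\mathcal F^e)\le D$.

We claim that any two subfamilies satisfy
$$\gamma(\partial(\mathcal F\setminus\mathcal F'))+\gamma(\partial(\mathcal F'\setminus\mathcal F))\le\gamma(\partial\mathcal F)+\gamma(\partial\mathcal F'). \tag{3}$$
Add a dummy scope $V_x$ that belongs to no subfamily. Then $v\in\partial\mathcal F$ exactly when $v$ occurs both inside and outside $\mathcal F$.

If $v$ is counted twice on the left of (3), it occurs in both differences, so it is counted twice on the right. If it is counted once, say in $\partial(\mathcal F\setminus\mathcal F')$, then it occurs in $\mathcal F\setminus\mathcal F'$ and also in a scope that is outside $\mathcal F$ or inside $\mathcal F'$. It is then counted at least once on the right. This proves (3).

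Whenever two families of the cover overlap, (3) lets us remove the overlap from one of them while keeping its boundary capacity at most $D$. The families still cover $\mathcal E$, and their total size decreases. After at most $m^2$ steps they are disjoint, and we discard the empty ones. $\square$

### 8.2 Proof of Proposition 1

We first record the contraction properties of the target, and then show that the bins can represent it. Put $q=1-1/\kappa$ and $y^*(x)=(s^*,p^*)$.

**Lemma 2 (Contraction).** *For all $x$ and $s$:*

1. *$\Gamma(x,\cdot)$ is $q$-Lipschitz, and $\|w^\circ(x,s)-y^*(x)\|\le\sqrt d$.*
2. *$\Pi w_p^\circ(x,s)=\phi(x,s)$.*
3. *$\|\Pi w_s^\circ(x,s)-s^*\|\le q\|s-s^*\|$ and $\|\phi(x,s)-p^*\|\le\sqrt\kappa\,\|s-s^*\|$.*

**Proof of Lemma 2.** The Jacobian of $\Gamma$ is symmetric with eigenvalues in $[0,q]$, and $\Gamma(x,y^*)=y^*$. This gives part 1. Part 2 is the optimality condition for $\phi$. By these two parts and because $\Pi$ is nonexpansive,
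$$\|\Pi w_s^\circ-s^*\|^2+\|\phi-p^*\|^2=\|\Pi w^\circ-y^*\|^2\le q^2\big(\|s-s^*\|^2+\|\phi-p^*\|^2\big).$$
Part 3 follows since $1-q^2\ge1/\kappa$. $\square$

**Lemma 3 (Representation).** *Let $m_b=|\mathcal F_b|$. There are vectors $\theta^\circ_{b,l,B}$ with $\|\theta_{b,l,B}^\circ\|\le Cm_bd\,2^{-l}$ whose output $\bar w$ satisfies $\sup\|\bar w-w^\circ\|\le Cmd\delta$.*

**Proof of Lemma 3.** Let $\rho(z,z')=\max_v|z_v-z_v'|^{1/(2\gamma_v)}$. A bin of level $l$ has $\rho$-diameter at most $2^{1-l}$.

Fix $x\ne x'$, and put $r=\|x-x'\|_\infty$ and $g=f_e(x,\cdot)-f_e(x',\cdot)$. Then $|g|\le H\sqrt d\,r^\alpha$ and $|\partial_{ii}g|\le2L$. For $h=r^{\alpha/2}/2$, one of the points $y\pm h\mathbf 1_i$ lies in $\mathcal Y$. Taylor's formula gives
$$|\partial_ig(y)|\le2\sup|g|/h+Lh\le(4H\sqrt d+L)\,r^{\alpha/2}.$$
Together with Assumption 1, this shows that for fixed $p_b$,
$$\|\nabla_yF_b(u,p_b)-\nabla_yF_b(u',p_b)\|\le Cm_bd\,\rho(u,u'). \tag{4}$$

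The function $f-F_b$ does not depend on $p_b$. Hence $F_b$ is $\mu$-strongly concave in $p_b$, the map $\nabla_yF_b$ is $L$-Lipschitz in $p_b$, and the $b$th part of $\phi$ is $\phi_b(u_b)=\arg\max F_b(u_b,\cdot)$. Adding the first-order optimality inequalities at $u$ and $u'$ and using (4) gives
$$\|\phi_b(u)-\phi_b(u')\|\le Cm_bd\,\rho(u,u').$$

Assign each shared coordinate to one block in which it occurs. Let $w_b^\circ(u_b)$ be the sum of $L^{-1}\nabla_yF_b(u_b,\phi_b(u_b))$ and the vector that equals $\phi_b(u_b)$ on the private coordinates of $b$, equals $s$ on the coordinates assigned to $b$, and vanishes elsewhere. Then $w^\circ=\sum_bw_b^\circ(u_b)$, and $w_b^\circ$ is $Cm_bd$-Lipschitz with respect to $\rho$.

For $l\ge1$, let $\theta^\circ_{b,l,B}$ be the value of $w_b^\circ$ at the lower corner of $B$ minus its value at the lower corner of the parent of $B$. At level $0$, divide $w^\circ(0,0)=\sum_bw_b^\circ(0)$ equally among the blocks. This vector has norm at most $2\sqrt d$ by Lemma 2. The bound on $\theta^\circ$ follows. By telescoping, $\bar w$ is the sum of the $w_b^\circ$ at the lower corners of the active level-$n$ bins, which gives the bound on $\bar w-w^\circ$. $\square$

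**Proof of Proposition 1.** Let $\mathbb E_t$ denote expectation given everything up to the end of Step 2 of epoch $t$. Write $w_t^\circ$ and $\bar w_t$ for the values at $(X_t,s_t)$, and put $\Gamma_t=\Gamma(X_t,\bar y_t)$. By Lemma 2,
$$\|p_t-\phi(X_t,s_t)\|\le\Delta_t,\qquad\|\Gamma_t-w_t^\circ\|\le q\Delta_t. \tag{5}$$
Therefore $\langle w_t-w_t^\circ,\Gamma_t-w_t\rangle\le-\Delta_t^2/\kappa$ and $\|\Gamma_t-w_t\|\le2\Delta_t$.

The $i$th coordinate of $L\,\mathbb E_t[Y_t-\bar y_t]$ is a central difference quotient. It equals $\partial_if$ at a point within $2c$ of $\bar y_t$. Thus $\|\mathbb E_tY_t-\Gamma_t\|\le\sqrt d\,\delta$. Choose $\varepsilon=Cmd\delta$ large enough to bound both this error and $\|\bar w_t-w_t^\circ\|$. Then
$$\langle w_t-\bar w_t,\mathbb E_tY_t-w_t\rangle\le-\frac{\Delta_t^2}\kappa+3\varepsilon\Delta_t+\varepsilon^2\le-\frac{\Delta_t^2}{2\kappa}+6\kappa\varepsilon^2. \tag{6}$$
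Since $\|\bar y_t-w_t^\circ\|\le2\sqrt d$, we also have
$$\mathbb E_t\|Y_t-w_t\|^2\le3\Delta_t^2+12d+\frac{3d^2\sigma^2}{L^2c^2}. \tag{7}$$

Let $\Phi_t=\sum_{b,l,B}\|\theta_{b,l,B}-\theta^\circ_{b,l,B}\|^2/a_l$ at the start of epoch $t$. Expanding the update gives
$$\Phi_{t+1}-\Phi_t=2\langle w_t-\bar w_t,Y_t-w_t\rangle+A\|Y_t-w_t\|^2,$$
where $A$ is the sum of the step sizes of the active bins. We have $A\le m\sum_la_l=\delta^4/(6\kappa)$. By (6) and (7),
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\frac{\Delta_t^2}{2\kappa}+C(1+\sigma^2)m^2d^2\delta^2. \tag{8}$$
Lemma 3 and the inequality $\delta^{-2D-4}\le T$ give
$$\Phi_1\le Cm^2d^2\sum_{l=0}^n\frac{4^{l(D-1)}}{a_l}\le Cm^3d^2\Lambda^2\delta^{-2D-2}\le Cm^3d^2\Lambda^2T\delta^2.$$
Summing (8) over $t$ and using $\Phi_{T+1}\ge0$ completes the proof. $\square$

### 8.3 Proof of Theorem 1

Condition on the past and on $X_t$. Let $r_k=\|s^k-s^*\|$ and $\Delta(k)=\|w(X_t,s^k)-w^\circ(X_t,s^k)\|$. Lemma 2 gives $r_{k+1}\le qr_k+\Delta(k)$. By convexity of the square,
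$$r_{k+1}^2\le qr_k^2+\kappa\Delta(k)^2.$$
Since $\pi_{k+1}=\lambda\pi_k$ and $\pi_0\le\lambda^{-K}\le1/T$,
$$\sum_k\pi_kr_k^2\le\frac dT+\lambda q\sum_k\pi_kr_k^2+\lambda\kappa\sum_k\pi_k\Delta(k)^2.$$
Now $\lambda q\le1-1/(2\kappa)$ and $\lambda\le3/2$, so
$$\mathbb E\|s_t-s^*\|^2\le2\kappa d/T+3\kappa^2\,\mathbb E\Delta_t^2.$$
By (5) and Lemma 2, $\|p_t-p^*\|\le\Delta_t+\sqrt\kappa\|s_t-s^*\|$. Also $\|y_t-\bar y_t\|\le\delta$. By Assumptions 1 and 3, the regret of the epoch is at most $\frac L2\|y_t-y^*(X_t)\|^2$. Therefore
$$R(T)\le C\Big(d+T\delta^2+\sum_t\mathbb E\Delta_t^2\Big).$$
The theorem follows from Proposition 1 and $\delta^2\le4T^{-1/(D+2)}$. $\square$

### 8.4 Proof of Proposition 2

Choose $\eta_0$ so small that every $2\eta_0$-small payoff satisfies Assumptions 1–4 and $|f|\le Ld_y$, with each quadratic term assigned to a scope containing its coordinate. This is possible because $\mu<\nu<L$. The optimum is interior because, when $\|\nabla_yg\|<1/2$, the payoff increases in the inward normal direction on every face of $\mathcal Y$.

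Draw an arc $u\to v$ whenever $u$ and $v$ are adjacent and $v\in V_y$. Every path from $V_x$ to $e$ follows such arcs from its last context coordinate onward, so the cuts are unchanged. Take a maximum flow, cancel its cycles, and decompose it into paths. We obtain a finite family $\mathcal P$ of directed simple paths from $V_x$ to $e$, with rates $r_P>0$ such that
$$\sum_Pr_P=D,\qquad\sum_{P\ni v}r_P\le\gamma_v. \tag{9}$$
Since the flow is acyclic, there are integer heights $h(v)$ that strictly increase along each path, with $h=0$ on $V_x$ and $1\le h\le d$ on $V_y$.

#### General $\alpha$

Put
$$N=2\log_2(1/\delta),\qquad G=\lceil4\log_2N\rceil,\qquad N'=N-2(|\mathcal P|+dG).$$

**Step 1: assigning digits.** A *message* is a pair $\mathfrak m=(P,i)$ with $1\le i\le\lfloor r_PN'\rfloor$. Its *time* is $\tau(\mathfrak m)=i/r_P\le N'$. There are between $DN'-|\mathcal P|$ and $DN$ messages.

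Fix $v$, and list the messages whose paths contain $v$ by increasing times $\tau_1\le\tau_2\le\cdots$. By (9), for $i'\le i$,
$$i-i'+1\le\gamma_v(\tau_i-\tau_{i'})+|\mathcal P|.$$
Hence the integers $j_i=\max_{i'\le i}(\lceil\gamma_v\tau_{i'}\rceil+i-i')$ are positive, strictly increasing, and lie in $[\gamma_v\tau_i,\gamma_v\tau_i+|\mathcal P|]$. Give the $i$th message the position $J_v=j_i+Gh(v)$. Positions at $v$ are distinct, and
$$\gamma_v\tau(\mathfrak m)\le J_v(\mathfrak m)-Gh(v)\le\gamma_v\tau(\mathfrak m)+|\mathcal P|,\qquad J_v(\mathfrak m)\le\gamma_vN. \tag{10}$$

If the path of $\mathfrak m$ starts at $u$, let $\beta_{\mathfrak m}(x)$ be the binary digit of $x_u$ in position $J_u(\mathfrak m)$. For uniform $X$, these are independent fair bits. Define
$$\hat y_v(x)=\frac12+\sum_{\mathfrak m\text{ through }v}\beta_{\mathfrak m}(x)\,2^{-J_v(\mathfrak m)},\qquad\hat z=(x,\hat y(x)).$$
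We use terminating binary expansions. Then $\beta_{\mathfrak m}$ is digit $J_v(\mathfrak m)$ of $\hat z_v$ for every $v$ on the path of $\mathfrak m$.

**Step 2: terms that copy a digit.** Let $\ell=\lceil\log_2(4dDN)\rceil$ and $\vartheta=2^{-\ell-1}$. Choose smooth $1$-periodic functions $\zeta_1,\zeta_2$ with
$$\zeta_1=0\text{ on }[0,\tfrac12-\vartheta],\qquad\zeta_1=1\text{ on }[\tfrac12,1-\vartheta],\qquad\zeta_2(t)=t\text{ on }[0,1-\vartheta].$$
They can be chosen with $i$th derivatives bounded by $C\vartheta^{-i}\le CN^i$ for $i=0,1,2$.

For each message $\mathfrak m$ and each arc $u\to v$ of its path, write $J_u,J_v$ for its positions, put $I=J_v-G\ge1$, and define
$$W(z_u,y_v)=2^{-J_v-I}\,\zeta_1(2^{J_u-1}z_u)\,\zeta_2(2^Iy_v).$$
This depends on the coordinates of one scope, and its coefficient is $2^{-G-2I}$. There are two cases.

- If $u\in V_y$, then (10) gives $J_u\le I+|\mathcal P|$. Each derivative costs a factor of at most $CN2^I$, so all derivatives of order at most two are bounded by $CN^22^{-G}$.
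- If $u\in V_x$, the same bound holds for the derivatives in $y_v$. Here (10) gives $\alpha J_u\le2I+|\mathcal P|$. Using $\min\{1,t\}\le t^\alpha$, the Hölder constant in $x$ is at most $C2^{-G-2I}(N2^{J_u})^\alpha\le CN2^{-G}$.

Thus $\|W\|_*\le CN^{-2}$. There are at most $dDN$ such terms. With $g$ equal to their sum, the payoff $f^0$ is $\eta_0$-small for small $\delta$.

**Step 3: the optimal arm.** Let $\mathcal A$ be the set of $x\in[0,1)^{d_x}$ such that, for every term $W$:

- the $\ell$ digits of $\hat z_u$ after position $J_u$ are not all ones;
- the $\ell$ digits of $\hat y_v$ after position $I$ are not all ones.

Within each such string, every digit is either identically zero or an independent fair bit. Each condition therefore fails with probability at most $2^{-\ell}$, and $\mathbb P(\mathcal A)\ge1-2dDN2^{-\ell}\ge1/2$.

For $x\in\mathcal A$, evaluate $W$ at $\hat z$. Its factors satisfy $\zeta_1=\beta_{\mathfrak m}$, $\zeta_1'=0$ and $\zeta_2'=1$ there. Consequently
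$$\partial_{z_u}W=0,\qquad\partial_{y_v}W=\beta_{\mathfrak m}2^{-J_v}.$$
Each message through $v\in V_y$ enters it by exactly one arc. Hence $\partial_{y_v}g(\hat z)=\hat y_v-\frac12$ and $\nabla_yf^0(\hat z)=0$. By strong concavity, $y^0(x)=\hat y(x)$ on $\mathcal A$.

**Step 4: counting.** A $\delta$-box has side $2^{-\gamma_vN}$ in coordinate $v$. It leaves at most two possibilities for the first $\lfloor\gamma_vN\rfloor$ digits of that coordinate. Every path ends in $e$, so by (10) the event $\hat z_e\in B$ leaves at most $2^d$ possibilities for the vector of all message bits. Its probability is at most
$$2^{d+|\mathcal P|-DN'}\le C\delta^{2D}N^{8dD}.$$
This proves the first claim.

#### The case where $k=2/\alpha$ is an integer

We use a measure-preserving Peano curve. For each integer $k\ge2$, there is a $1/k$-Hölder map $\Psi:[0,1]\to[0,1]^k$ that sends the uniform distribution to the uniform distribution (Milne, 1980). The next lemma makes an optimal arm follow one of its coordinates.

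**Lemma 4 (Following a rough curve).** *Let $\varphi=\eta\Psi_i$, where $\eta>0$ is small. For every integer $N\ge1$, there is a function $Q(x,t)$ on $[0,1]\times[-\frac12,\frac12]$ such that $\|Q-t^2/2\|_*\le C\eta$ and $Q(x,\cdot)$ is stationary at a point $\varphi_N(x)$ with $|\varphi_N-\varphi|\le C\eta2^{-N}$. Here $t$ plays the role of the arm, and $C$ depends only on $k$.*

**Proof of Lemma 4.** Let $\varphi_0=0$. For $j\ge1$, let $\varphi_j$ be the piecewise linear interpolant of $\varphi$ with mesh $2^{-jk}$. Then $|\varphi_j-\varphi|\le C\eta2^{-j}$, and $\varphi_j$ is $C\eta2^{j(k-1)}$-Lipschitz.

Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-\frac32,\frac32)$. Put
$$S_j=\tfrac12(t-\varphi_j(x))^2,\qquad\chi_j=\chi\big(2^j(t-\varphi_j(x))\big),\qquad Q_N=S_0+\sum_{j=1}^N\chi_j\,(S_j-S_{j-1}),$$
and take $Q=Q_N$. The difference $S_j-S_{j-1}$ is affine in $t$ with slope $O(\eta2^{-j})$. Where $|t-\varphi_j|\le\frac322^{-j}$, its value is $O(\eta4^{-j})$. Summing over $j$ bounds $Q-S_0$ and its $t$-derivative by $C\eta$, and gives $|Q-Q_i|\le C\eta4^{-i}$ for $i<N$.

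For small $\eta$, the inequality $|t-\varphi_j|\le\frac322^{-j}$ implies $|t-\varphi_{j-1}|<2^{1-j}$. At a given point, let $j\in\{1,\dots,N\}$ be the largest index for which the first inequality holds. Near that point, $\chi_i=1$ for $i<j$ and $\chi_i=0$ for $i>j$, so
$$Q=S_{j-1}+\chi_j(S_j-S_{j-1}).$$
If there is no such index, then $Q=S_0$ nearby. These formulas give $|\partial_{tt}Q-1|\le C\eta$. They also show that $Q=S_N$ near $t=\varphi_N(x)$, so this point is stationary.

The same formulas bound the local Lipschitz constant in $x$ by $C\eta2^{j(k-2)}$. Applying this to $Q_i$ and using $k\ge2$, we find that $Q_i$ is $C\eta2^{i(k-2)}$-Lipschitz in $x$. Given $r=|x-x'|$, take the largest $i\in\{0,\dots,N\}$ with $2^{-ik}\ge r$. Then
$$|Q(x,t)-Q(x',t)|\le C\eta\big(2^{i(k-2)}r+4^{-i}\,\mathbb I\{i<N\}\big)\le C\eta r^{2/k}=C\eta r^\alpha.\qquad\square$$

The doubled capacities are the integers $k$ and $1$, so the flow can be taken to consist of $2D$ paths of rate $1/2$, counted with multiplicity. Each arm coordinate lies on at most one path, and each context coordinate $u$ starts at most $k$ paths. Give these paths distinct coordinates $\Psi_P$ of $\Psi(x_u)$. For uniform $X$, the $2D$ variables $\Psi_P$ are independent and uniform.

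Consider a path from $u$ that visits $j\ge1$ arm coordinates. Let $t_1,\dots,t_j$ be these coordinates in order, each shifted by $-1/2$. Apply Lemma 4 to $\eta\Psi_P$ with $2^{-N}\le\delta$. In the quadratic payoff, replace $-\frac12\sum_it_i^2$ by
$$-Q(x_u,t_1)-\frac12\sum_{i=2}^j(t_i-\eta t_{i-1})^2.$$
Each change depends on two adjacent coordinates and has norm $O(\eta)$. For a small fixed $\eta$, the resulting payoff is $\eta_0$-small. Its optimum satisfies $t_j=\eta^{j-1}\varphi_N(x_u)$.

A $\delta$-box confines $t_j$ to an interval of length $\delta$, and hence $\Psi_P$ to an interval of length $C\delta$. If a path consists of a single vertex $u\in e$, the box confines $x_u$ to an interval of length $\delta^k$, with the same consequence. By independence, the box has probability at most $C\delta^{2D}$. Taking $\mathcal A=\mathcal X$ completes the proof. $\square$

### 8.5 Proof of Theorem 2

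Set $\delta^2=T^{-1/(D+2)}(\log T)^{-8d}$, or $\delta^2=T^{-1/(D+2)}$ if $2/\alpha$ is an integer. Take $e$, $f^0$ and $\mathcal A$ from Proposition 2. For large $T$, its probability bound is at most $C/(T\delta^4)$. It suffices to prove $R(T)\ge c_0T\delta^2$.

**The family of payoffs.** Tile $\mathbb R^e$ by a grid of $\delta$-boxes. The *core* of a box is its middle half in each coordinate. Let $\mathcal A_B$ be the set of $x\in\mathcal A$ for which $(x,y^0(x))_e$ lies in the core of $B$, and let $P_B$ be its measure. Averaging over translations of the grid shows that some translation satisfies
$$\sum_BP_B\ge2^{-d-1},\qquad\max_BP_B\le\frac C{T\delta^4}. \tag{11}$$

Fix an arm coordinate $i\in e$. Choose a smooth $\psi$ with compact support in $(-\frac12,\frac12)^e$ and $\psi(t)=t_i$ on $[-\frac38,\frac38]^e$. For each box $B$ that meets the unit cube, let $z^B$ be its center and take a sign $\omega_B$. Define
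$$f^\omega(z)=f^0(z)+\nu\eta\delta^2\sum_B\omega_B\,\psi\Big(\big((z_v-z_v^B)/\delta^{2\gamma_v}\big)_{v\in e}\Big),$$
where $\eta>0$ is a new small constant. The constants $C$ below do not depend on it.

The added function is bounded by $C\eta\delta^2$ and is $C\eta\delta^{2-2/\alpha}$-Lipschitz in $x$, so its Hölder constant is at most $C\eta$. Its first two derivatives in $y$ are also at most $C\eta$. For small $\eta$, every $f^\omega$ is therefore $2\eta_0$-small and satisfies Assumptions 1–5.

**Separation.** Fix $x\in\mathcal A_B$. Let $y^+$ and $y^-$ be the optimal arms for two sign vectors that differ only at $B$. At $y^0(x)$, the two payoffs have gradients $\pm\nu\eta\delta\mathbf 1_i$. Hence
$$\|y^\pm-y^0(x)\|\le\nu\eta\delta/\mu\le\delta/8$$
for small $\eta$. Both optima thus lie where the added function is linear, and so $\nabla_yf^0(x,y^\pm)=\mp\nu\eta\delta\mathbf 1_i$. This gives $\|y^+-y^-\|\ge2\nu\eta\delta/L\ge\eta\delta$. By strong concavity, the two regrets of any arm at $x$ sum to at least $\mu\eta^2\delta^2/4$.

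**Information.** Let $\mathrm{TV}_{\omega,B}$ be the total variation distance between the laws of the whole history, including the algorithm's random seed, under $\omega$ and under $\omega$ with its sign at $B$ flipped. Let $n_B$ count the epochs with $(X_t,y_t)_e\in B$. The chain rule for relative entropy and Pinsker's inequality give
$$\mathrm{TV}_{\omega,B}^2\le C\eta^2\delta^4\,\mathbb E_\omega n_B.$$
Since $\sum_Bn_B\le T$ and $\sum_BP_B\le1$, the Cauchy–Schwarz inequality and (11) give
$$\sum_BP_B\mathrm{TV}_{\omega,B}\le\Big(\sum_BP_B\mathrm{TV}_{\omega,B}^2\Big)^{1/2}\le C\eta\le2^{-d-2}$$
for small $\eta$.

The context $X_t$ is independent of the past. Given $X_t=x\in\mathcal A_B$, the expected regrets of epoch $t$ under the two sign vectors therefore sum to at least $\frac14\mu\eta^2\delta^2(1-\mathrm{TV}_{\omega,B})$. Averaging over uniform $\omega$ and summing over $B$ and $t$,
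$$\max_\omega R_\omega(T)\ge\frac{\mu\eta^2\delta^2T}8\operatorname*{avg}_\omega\sum_BP_B\,(1-\mathrm{TV}_{\omega,B})\ge2^{-d-5}\mu\eta^2\,T\delta^2.\qquad\square$$
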